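# A mixture proof of identification under self-separated and self-connected missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Nabi, Yang, Ringlein and Stuart extended shadow variable theory to shadows that are themselves incomplete and to pairs of incomplete variables. They obtained identification of the mediator and outcome distributions in eighteen missingness models. We give a short proof of this result that works directly with distributions. The recorded shadow among nonrespondents is a mixture whose components are seen among respondents. Missingness in the shadow only multiplies the mixing measure by a constant, which normalization removes. This one argument and three elementary factorizations cover all eighteen models, with no odds tilting and no tilting functions. Three counterexamples show where the original statements need qualification.

## 1 Introduction

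A causal mediation analysis usually needs two distributions: that of the mediator given exposure and covariates, and that of the outcome given these and the mediator. Nguyen et al. (2024) identify both under many models in which the mediator and outcome are missing not at random. Their main route is to solve for missingness odds, assemble the odds into a response probability, and convert that probability into functions that tilt observed densities. This paper shows that one can solve for the missing distribution itself and omit those stages.

### 1.1 Motivating example

Consider a hypothetical survey in which smoking status is sometimes withheld and a saliva test is sometimes unavailable. Among smokers who report their status, 60% have a positive test on record and 20% a negative one. Among nonsmokers who report it, the figures are 10% and 70%. Among people who withhold their status, they are 20% and 20%.

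Suppose that, given smoking status, the recorded results of nonrespondents follow those of respondents up to a common unknown factor. The equation
$$(0.2,\,0.2)=a\,(0.6,\,0.2)+b\,(0.1,\,0.7)$$
has the single solution $a=0.3$, $b=0.2$. The unknown factor is therefore $a+b=0.5$, and a fraction $a/(a+b)=0.6$ of nonrespondents smoke. Our proof is the general form of this calculation.

### 1.2 Related work

The closest work is Nguyen et al. (2024), whose models, labels and results we use. Their result builds on Zuo et al. (2025), who treat models Z1, Z2 and Z4 by separate equations for the missingness odds. The proportionality factor used below appears, explicitly computed, in Zuo et al.'s treatment of Z4. Other shadow variable arguments also solve for a response probability, odds or odds ratio (d'Haultfoeuille, 2010; Li et al., 2023; Miao et al., 2024; Wang et al., 2026). Our use of completeness to obtain uniqueness is the standard one from this literature.

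For one variable with a *fully observed* shadow, the mixture view is known. Mohan and Pearl (2021) recover a binary distribution by matrix inversion. Miller and Futoma (2023) observe that the shadow assumption is the label shift assumption, under which identification is a mixture problem (Garg et al., 2020). Normalization also appears in Miao et al.'s normalized odds ratio.

The factorizations have precedents too. Nguyen et al. use the sequential one for S1 and S2, and average over a response indicator for S5. The parallel one underlies the recovery of S3 by Mohan et al. (2013).

### 1.3 Contributions

Nguyen et al. state no numbered theorem. We take their main theorem to be the shadow variable theory of their Sections 4.1, 4.3 and 4.6, together with identification under S1–S5, Z1–Z5, A1–A4 and C1–C4. Theorems 1 and 2 and Corollary 3 below state this result. The proof is simpler in two respects.

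First, one equation handles both kinds of missingness in the shadow. The original argument proves an identity between two odds, adapts it to the first kind by odds tilting, and adapts it again to the second kind. Here the two kinds differ only in a constant that need not be known.

Second, the terms *combined*, *sequential* and *parallel*, which Nguyen et al. introduce for external shadows, turn out to classify all eighteen models. Each class has one formula for the joint distribution. This replaces the model-by-model derivation of response probabilities and tilting functions.

Three of the original statements are false if read literally. They concern integrability, the inheritance of completeness, and incomplete covariate shadows. We note each where it arises and give counterexamples in Appendix C.

### 1.4 Overview of the paper

Section 2 fixes conventions. Section 3 treats one incomplete variable, and Section 4 treats a pair and applies the result to mediation. Section 5 closes with remarks. The full proof is in Appendices A.1, B.1 and B.2.

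## 2 Setting

### 2.1 Setting and estimands

Let $X$ be covariates, $A$ an exposure, $M$ a mediator and $Y$ an outcome. The indicators $R_M,R_Y$ equal 1 when $M,Y$ are recorded, and $R_{MY}=R_MR_Y$. The targets are $\mathrm P(M\mid X,A)$ and $\mathrm P(Y\mid X,A,M)$.

Variables take values in standard Borel spaces, and response indicators are always observed. A quantity is *identified* if it agrees under any two laws in the model that have the same observed-data law. Conditional statements hold almost surely. An assumption made *given* some recorded variables is imposed on almost every conditional law, so its consequences hold stratum by stratum.

We write $\perp$ for independence and freely use the elementary rule (Dawid, 1979)
$$U\perp(U',U'')\mid T\quad\Longleftrightarrow\quad U\perp U'\mid T\ \text{ and }\ U\perp U''\mid U',T.$$

### 2.2 Completeness

Let $V$ have response indicator $R$, with $\mathrm P(R=1\mid V)>0$. Then $\mathrm P(V\in\cdot\,,R=0)$ has a density with respect to $\mathrm P(V\in\cdot\,,R=1)$, namely
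$$o(V)=\mathrm P(R=0\mid V)/\mathrm P(R=1\mid V).$$

Fix $p\in\{1,2\}$, and let $D\subseteq\{R=1\}$ be an event. The law $\mathrm P(V,Z\mid D)$ is *complete in $Z$* if
$$\mathrm E[|t(V)|^p\mid D]<\infty\ \text{ and }\ \mathrm E[t(V)\mid Z,D]=0\quad\Longrightarrow\quad t(V)=0\text{ a.s. on }D.$$

Whenever a model assumes completeness, we take it to require $\mathrm E[o(V)^p\mid D]<\infty$. This is automatic if $V$ takes finitely many values. It is also automatic if $p=1$, since $\mathrm E[R\,o(V)]=\mathrm P(R=0)$. Nguyen et al. use $p=2$ and leave the requirement implicit. Example 1 shows that it cannot be dropped.

## 3 One variable with a shadow

Let $Z$ be a second variable, with response indicator $S$. A fully observed $Z$ corresponds to $S\equiv1$. Let $Z^\dagger$ equal $Z$ when $S=1$ and a separate "missing" symbol otherwise.

**Assumption $\mathrm{SV}(V,R;Z)$:**

- **(SV-1)** $Z\perp R\mid V$ and $\mathrm P(R=S=1\mid V)>0$.
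- **(SV-2)** Either (i) $S\perp(V,Z)\mid R$ and $\mathrm P(S=1\mid R)>0$, or (ii) $S\perp R\mid V,Z$.
- **(SV-3)** Either $\mathrm P(V,Z\mid R=S=1)$ is complete in $Z$ (*strong completeness*), or (ii) holds and $\mathrm P(V,Z^\dagger\mid R=1)$ is complete in $Z^\dagger$ (*weak completeness*).

These are the shadow, mSV and completeness assumptions of Nguyen et al. The positivity in (i) is implicit in their identifying equation, which divides by $\mathrm P(S=1\mid R=0)$. They also assert that completeness of $\mathrm P(V,Z\mid R=1)$ implies strong completeness. This is true under (i), where the two laws coincide. Under (ii) it fails, and that condition does not suffice for identification (Example 2).

**Identification.**

> **Theorem 1.** Under $\mathrm{SV}(V,R;Z)$, the law of $(V,R)$ is identified. It is not necessary to know which of (i) and (ii) holds.

Under strong completeness the recipe is as follows. Read the kernel
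$$K(v,B)=\mathrm P(Z\in B,\,S=1\mid V=v,\,R=1)$$
from the respondents, and solve
$$\mathrm P(Z\in B,\,S=1\mid R=0)=\int K(v,B)\,\mu(dv)\qquad\text{for all measurable }B.\tag{1}$$
Then $\mathrm P(V\mid R=0)$ is $\mu$ divided by its total mass. Under weak completeness, use $Z^\dagger$ as a fully observed shadow.

## 4 A pair of variables

### 4.1 The models

Let $V=(V_1,V_2)$ have response indicators $R_1,R_2$, and put $R_{12}=R_1R_2$. We assume throughout that $\mathrm P(R_{12}=1\mid V)>0$.

Table 1 lists the models. A label before a slash takes $V=(M,Y)$, and a label after it takes $V=(Y,M)$. Rows 1, 6 and 9 involve an external shadow $Z$, which may be incomplete.

**Table 1.** The eighteen models in three classes.

| Row | Class | Labels | Assumptions |
|---|---|---|---|
| 1 | combined | A1, C1 | $\mathrm{SV}(V,R_{12};Z)$ |
| 2 | sequential | S1 / S2 | $R_{12}\perp V_2\mid V_1$; $\ R_1\perp V_1$ |
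| 3 | sequential | S5 / S4 | $(R_1,R_2)\perp V_2\mid V_1$; $\ R_1\perp V\mid R_2$; $\ \mathrm P(R_1=1\mid R_2=0)>0$ |
| 4 | sequential | Z2 / Z3 | $R_1,R_2,V_2$ mutually independent given $V_1$; $\ \mathrm P(V\mid R_{12}=1)$ complete in $V_2$, or $\mathrm P(V_1,V_2^\dagger\mid R_1=1)$ complete in $V_2^\dagger$ |
| 5 | sequential | Z4 / Z5 | $(R_1,R_2)\perp V_2\mid V_1$; $\ R_2\perp V_1\mid R_1$; $\ \mathrm P(R_2=1\mid R_1=0)>0$; $\ \mathrm P(V\mid R_{12}=1)$ complete in $V_2$ |
| 6 | sequential | A3, C3 / A4, C4 | $R_1\perp V_2\mid V_1$; $\ \mathrm{SV}(V_1,R_1;Z)$; $\ \mathrm{SV}(V_2,R_2;Z)$ given $V_1,R_1=1$ |
| 7 | parallel | S3 | $R_1\perp(V_1,R_2)\mid V_2$; $\ R_2\perp(V_2,R_1)\mid V_1$ |
| 8 | parallel | Z1 | $R_1\perp(V_2,R_2)\mid V_1$; $\ R_2\perp(V_1,R_1)\mid V_2$; $\ \mathrm P(V\mid R_{12}=1)$ complete in $V_1$ and in $V_2$ |
| 9 | parallel | A2, C2 | $R_1\perp R_2\mid V$; $\ \mathrm{SV}(V_2,R_2;Z)$ given $V_1,R_1=1$; $\ \mathrm{SV}(V_1,R_1;Z)$ given $V_2,R_2=1$ |

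Where Nguyen et al. offer several versions of an assumption, the table covers the weakest. In particular, rows 1, 6 and 9 cover the "weaker versions" of their three external shadow models. For row 6, their assumptions $Z\perp R_1\mid V$ and $R_1\perp V_2\mid V_1$ imply the required $Z\perp R_1\mid V_1$.

### 4.2 Identification

> **Theorem 2.** Under each row of Table 1, the law of $V$ is identified, and so is $\mathrm P(R_{12}=1\mid V)$.

The combined class is Theorem 1 itself. The sequential class uses
$$\mathrm P(V_1,V_2)=\mathrm P(V_1)\,\mathrm P(V_2\mid V_1),\tag{2}$$
and the parallel class uses
$$\mathrm P(V)=\frac{\mathrm P(V,R_1=1)\,\mathrm P(V,R_2=1)}{\mathrm P(V,R_{12}=1)}.\tag{3}$$
The terms in (3) are densities with respect to the observed measure $\mathrm P(V\in\cdot\,,R_{12}=1)$, which dominates them all by positivity. Each factor in (2) and (3) comes either from available cases or from one use of Theorem 1.

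### 4.3 Application to mediator and outcome

In the S, Z and A models, the relevant row is assumed given the fully observed $(X,A)$. In the C models, $(X,A)$ is split into a shadow $Z$ and a fully observed remainder $W$. The row is then assumed given $W$, along with $Z\perp(R_M,R_Y)\mid W,M,Y$.

> **Corollary 3.** The distributions $\mathrm P(M\mid X,A)$ and $\mathrm P(Y\mid X,A,M)$ are identified
>
> (a) under S1–S5 and Z1–Z5;
>
> (b) under A1–A4, with $Z$ fully observed or missing according to (i) or (ii);
>
> (c) under C1–C4, with $Z$ fully observed or missing according to (i).
>
> If (ii) is allowed in C1–C4, then $\mathrm P(M,Y\mid W)$ and $\mathrm P(R_{MY}=1\mid W,M,Y)$ are still identified.

Section 4.6 of Nguyen et al. also claims (c) under (ii). The targets then condition on a covariate that may be missing not at random, and Example 3 shows that they need not be identified.

## 5 Discussion

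The original theorem rests on one inverse problem, equation (1). Self-separated and self-connected models share the factorizations (2) and (3), and differ only in whether a factor requires solving (1). The odds equations, tilting functions and testable implications of Nguyen et al. are useful for weighting and model checking, and Appendices A.2 and B.3 recover them as consequences.

The proof of Theorem 1 under strong completeness uses the independence assumptions only to obtain the proportionality (4) below. That proportionality could therefore be assumed in their place. We have not addressed estimation, for which (1) may be ill-posed.

# APPENDIX

## A Appendix to Section 3 (One variable with a shadow)

### A.1 Proof of Theorem 1

We may assume $\mathrm P(R=0)>0$, and only $\mathrm P(V\mid R=0)$ has to be found. Note that SV-1 and (ii) together give $(Z,S)\perp R\mid V$.

Strong completeness is a property of the observed law. If it fails, then (ii) and weak completeness hold, and we replace $(Z,S)$ by $(Z^\dagger,1)$. So we may assume strong completeness.

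*The mixture.* Under (i), the probability $\mathrm P(Z\in B,S=1\mid V,R=r)$ equals $\mathrm P(S=1\mid R=r)\,\mathrm P(Z\in B\mid V)$. Under (ii), it does not depend on $r$. In either case there is a constant $c>0$ with
$$\mathrm P(Z\in B,\,S=1\mid V,\,R=0)=c\,K(V,B).\tag{4}$$
Averaging over $V$ given $R=0$ yields (1), with $\mu=c\,\mathrm P(V\in\cdot\mid R=0)$.

*Uniqueness.* With respect to the observed law $\mathrm P(V\mid R=1)$, the measure $\mu$ has a density $t$ that is a constant multiple of $o$. Let $t'$ be the corresponding density for another law in the model with the same observed-data law. Subtracting the two versions of (1) gives
$$\mathrm E\big[(t-t')(V)\,S\,\mathbf 1\{Z\in B\}\mid R=1\big]=0\quad\text{for all }B,$$
that is, $\mathrm E[(t-t')(V)\mid Z,R=S=1]=0$. By completeness, $t(V)=t'(V)$ a.s. on $\{R=S=1\}$. Since $\mathrm P(S=1\mid V,R=1)>0$, the same holds on $\{R=1\}$.

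Thus $\mu$ is identified, and dividing it by its total mass gives $\mathrm P(V\mid R=0)$. ∎

### A.2 Connections with existing results

Multiplying (1) by $\mathrm P(R=0)$ gives
$$\mathrm P(Z\in B,S=1,R=0)=c\,\mathrm E[o(V)RS\,\mathbf 1\{Z\in B\}],$$
or equivalently
$$\frac{\mathrm P(R=0\mid Z,S=1)}{\mathrm P(R=1\mid Z,S=1)}=c\,\mathrm E[o(V)\mid Z,R=S=1].$$
Here $c=\mathrm P(S=1\mid R=0)/\mathrm P(S=1\mid R=1)$ under (i), and $c=1$ under (ii). This equation and its version for $(Z^\dagger,1)$ are the identifying equations in Section 4.1 of Nguyen et al. Their solutions are unique by completeness, as above. The functions called $q$ in that paper are instances of $1+o$.

## B Appendix to Section 4 (A pair of variables)

### B.1 Proof of Theorem 2

It suffices to identify the law of $V$, because $\mathrm P(R_{12}=1\mid V)$ is the density of the observed measure $\mathrm P(V\in\cdot\,,R_{12}=1)$ with respect to that law.

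**Combined class.** Row 1 is Theorem 1.

**Sequential class.** We identify the two factors of (2).

In rows 2–5 we have $R_{12}\perp V_2\mid V_1$, so $\mathrm P(V_2\mid V_1)$ is the observed law $\mathrm P(V_2\mid V_1,R_{12}=1)$. In row 6 it equals $\mathrm P(V_2\mid V_1,R_1=1)$, which Theorem 1 identifies in each stratum.

The factor $\mathrm P(V_1)$ is obtained as follows.

- Row 2: it equals $\mathrm P(V_1\mid R_1=1)$.
- Row 3: it equals $\sum_{r}\mathrm P(R_2=r)\,\mathrm P(V_1\mid R_1=1,R_2=r)$.
- Rows 4 and 5: apply Theorem 1 to $(V_1,R_1)$, with shadow $V_2$ and $S=R_2$. Both rows give $V_2\perp R_1\mid V_1$ and SV-3. Row 4 gives $R_2\perp R_1\mid V$, which is (ii). Row 5 gives $R_2\perp V\mid R_1$ and $\mathrm P(R_2=1\mid R_1)>0$, which is (i).
- Row 6: apply Theorem 1 to $(V_1,R_1)$, with shadow $Z$.

**Parallel class.** Each of rows 7–9 gives $R_1\perp R_2\mid V$, so
$$\mathrm P(R_{12}=1\mid V)=\mathrm P(R_1=1\mid V)\,\mathrm P(R_2=1\mid V).$$
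Multiplying by the square of the density of $V$ and rearranging gives (3). The rows are symmetric in the two indices, so it is enough to identify $\mathrm P(V\mid R_1=1)$. Work in the subpopulation $R_1=1$, where $V_1$ is fully observed.

- Row 7: here $R_2\perp V_2\mid V_1$, so complete cases give the law of $V_2$ given $V_1$.
- Row 8: here $R_2\perp V_1\mid V_2$, so complete cases give the law of $V_1$ given $V_2$. Theorem 1, with the fully observed shadow $V_1$, gives the law of $V_2$.
- Row 9: Theorem 1 gives the law of $V_2$ in each stratum of $V_1$. ∎

### B.2 Proof of Corollary 3

In (a) and (b), Theorem 2 applied given $(X,A)$ identifies $\mathrm P(M,Y\mid X,A)$, and hence both targets. In the C models, Theorem 2 applied given $W$ proves the last sentence of the corollary.

For (c), it remains to identify $\mathrm P(Z\mid W,M,Y)$. We have
$$\mathrm P(Z\mid W,M,Y)=\mathrm P(Z\mid W,M,Y,R_{MY}=1)=\mathrm P(Z\mid W,M,Y,R_{MY}=1,S=1).$$
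The first equality is the independence assumed in Section 4.3. The second is trivial if $S\equiv1$. Otherwise it follows from (i), as assumed for $(V,R_{12})$ in row 1 and for $(V_2,R_2)$ given $V_1,R_1=1$ in rows 6 and 9. The last law is observed, so the law of $(W,Z,M,Y)$ is identified. ∎

### B.3 Connections with existing results

Conditioning on the fully observed covariates is implicit here.

**Tilting functions.** The functions $h,h_b,k$ of Nguyen et al. are ratios of the target densities to observed densities, so Corollary 3 identifies them. Explicitly, the full law of $(M,Y)$ has density $g_b=\mathrm P(R_{MY}=1)/\mathrm P(R_{MY}=1\mid M,Y)$ with respect to the complete-case law. Marginalizing and conditioning give $h_b=\mathrm E[g_b\mid M,R_{MY}=1]$ and $k=g_b/h_b$.

**Testable implications.** Row 3 implies $R_1\perp V_2\mid R_2=1$, and row 5 implies $R_2\perp V_1\mid R_1=1$. These are their T1 and T2.

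Next, let $R,S$ be indicators that are independent given $V$, with finite missingness odds $o_R,o_S$. Conditioning on $V$ gives
$$\mathrm P(R=S=0)=\mathrm E[o_R(V)\,R(1-S)]=\mathrm E[o_R(V)\,o_S(V)\,RS].$$
The first expression for this probability is their testable condition under (ii), of which T4 and T5 are instances. The second, applied to $(R_1,R_2)$ in rows 7 and 9, gives T3, T6 and T7.

## C Appendix to Sections 2–4 (Counterexamples)

The first two examples share a construction. Take a discrete law $Q$ for $(V,Z,S)$ and a positive function $o$ with $m=\mathrm E_Q[o(V)]<\infty$. Set
$$\mathrm P(v,z,s,R=1)=\frac{Q(v,z,s)}{1+m},\qquad \mathrm P(v,z,s,R=0)=\frac{o(v)\,Q(v,z,s)}{1+m}.$$
Then $R\perp(Z,S)\mid V$, so shadow independence and (ii) hold. Two distinct choices of $o$ with the same $\mathrm E_Q[o(V)\mid Z^\dagger]$ give the same observed-data law but different laws of $V$.

**Example 1 (the moment condition is needed when $p=2$).** Let $S\equiv1$ and $Q(Z=z)=2\cdot3^{-z-1}$ for $z=0,1,\dots$. Given $Z$, let $V=Z$ with probability $2/3$ and $V=Z+1$ otherwise.

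Then $\mathrm E_Q[t(V)\mid Z]=0$ exactly when $t(v)$ is a multiple of $(-2)^v$. Since $Q(V=v)=\tfrac{10}{9}3^{-v}$ for $v\ge1$, the function $(-2)^v$ is integrable but not square integrable. So completeness holds for square-integrable $t$. Yet the two choices $o(v)=1+2^v\pm(-2)^v$ give the same observed-data law.

**Example 2 (completeness is not inherited under (ii)).** Let $V,Z$ be binary, with
$$Q(v,z,S=1)=\tfrac18,\qquad Q(v,z,S=0)=\tfrac14\mathbf 1\{v=z\}.$$
Then $\mathrm P(R=S=1\mid V,Z)>0$. The law $\mathrm P(V,Z\mid R=1)$ has the invertible matrix $\tfrac18\begin{pmatrix}3&1\\1&3\end{pmatrix}$, so it is complete.

Under $Q$, however, $V$ is uniform and independent of $Z^\dagger$. The choices $(o(0),o(1))=(1,3)$ and $(3,1)$ therefore give the same observed-data law, with $\mathrm P(V=1)=2/3$ and $1/3$ respectively.

**Example 3 (a covariate shadow missing under (ii)).** Let $A,M,Y,R_M,R_Y,S$ be independent fair coins. Put $V=(M,Y)$ and $W=A$, and generate $X=Z\in\{0,1\}^2$ from $(V,S)$ and independent noise.

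When $S=1$, let $Z$ copy $V$ with probability $1/2$ and be uniform otherwise. When $S=0$, let $Z=V$ under a first law and let $Z$ be uniform under a second.

The two laws have the same observed-data law. Both satisfy C1 with (ii) and strong completeness: the pair $(R_M,R_Y)$ is independent of everything else, and the transition matrix on $S=1$ is $\tfrac12I+\tfrac18J$, which is invertible ($J$ is the all-ones matrix). But $\mathrm P\{(M,Y)=x\mid X=x,A\}$ equals $13/16$ under the first law and $7/16$ under the second.
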